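# Uniformly efficient prediction of diagonal ARH(1) processes up to the unit root

Claude

*Autonomous unpublished manuscript*

**Summary.** Zero-mean stationary ARH(1) processes are considered whose autocorrelation operator is diagonal in a known basis. Its coefficients may accumulate at $\pm1$. For Gaussian innovations with diagonal covariance $\Sigma$, the minimax excess risk of one-step prediction from $T$ transitions is shown to be asymptotic to $\operatorname{Tr}(\Sigma)/T$. Unit roots therefore cost nothing, even in the constant. A closed-form componentwise predictor attains this bound, uniformly over all such operators and over all innovation laws whose coordinates obey a common bound on standardized eighth moments. It needs no truncation or tuning.

The least squares predictor does not attain the bound uniformly. Neither do the Beta-prior predictors of Ruiz-Medina and Álvarez-Liébana, nor exact posterior means under Beta$(a,b)$ priors with $b\neq1$. The result is borderline. If the initial covariance is any fraction $\lambda<1$ of the stationary one, no predictor attains the constant 1 uniformly. If the mean is unknown, none attains the classical constant 2.

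## 1. Introduction

Prediction is the main purpose of the autoregressive Hilbertian model $X_n=\rho(X_{n-1})+\varepsilon_n$ (see [Bosq, 2000; Bosq and Blanke, 2007]). Optimality results for it are recent. [Mas and Roche, 2026] obtain minimax prediction rates, up to multiplicative constants and with unknown eigenvectors. Their assumptions keep $\|\rho\|$ below one and force $\rho$ to be Hilbert–Schmidt.

[Ruiz-Medina and Álvarez-Liébana, 2017] turn to the opposite situation. There, $\rho$ is diagonal in a known basis and its coefficients $\rho_k$ tend to one. They propose a classical and a Beta-prior componentwise predictor. For a fixed process, they state that both have excess risk asymptotic to $\operatorname{Tr}(\Sigma)/T$, where $\Sigma$ is the innovation covariance. They call the two predictors efficient and equivalent in this sense.

In that model, at every sample size, infinitely many components lie within $1/T$ of a unit root. A limit taken for a fixed operator gives such components no weight. It is therefore natural to ask whether $\operatorname{Tr}(\Sigma)/T$ can be guaranteed *uniformly* in $\rho$, and whether the classical or the Bayes predictor does so.

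To our knowledge, the first question has been open even for a real-valued AR(1) process. For a fixed stable coefficient, least squares has excess risk asymptotic to $\sigma^2/T$, or $2\sigma^2/T$ when a mean is fitted [Akaike, 1970; Fuller and Hasza, 1981]. For a random walk, the first of these constants doubles [Ing, 2001]. Pretest and averaging forecasts near a unit root are compared in [Stock, 1996; Diebold and Kilian, 2000; Hansen, 2010]. The choice of prior there is debated in [Sims and Uhlig, 1991; Phillips, 1991]. The sharp uniform results known to us concern estimation with a random stopping time or a random normalization [Lai and Siegmund, 1983; Shiryaev and Spokoiny, 2000].

This paper answers both questions, for known eigenvectors.

- For zero-mean stationary processes, the explicit predictor (13) attains $\operatorname{Tr}(\Sigma)/T$ uniformly, under an eighth-moment bound (Theorem 4.1). In the Gaussian model no predictor does better (Theorem 4.2(i)).
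- In the Gaussian model, the fixed-parameter constants cannot be attained uniformly if the initial variance is below the stationary one, or if the mean is unknown (Theorem 4.2(ii)–(iii)).
- Neither predictor of [Ruiz-Medina and Álvarez-Liébana, 2017] is uniformly efficient, for any of their hyperparameters. Among exact posterior means under Beta$(a,b)$ priors, only $b=1$ remains possible (Theorem 4.3).

The main new ingredient is an inequality for the Ornstein–Uhlenbeck process, valid for every value of its parameter (Lemma 2.2). It comes with a second-order expansion (Lemma 2.3), which shows that the inequality has no slack at order $1/c$ in the parameter $c$.

Several tools are borrowed. Local-to-unity limits are due to [Chan and Wei, 1987; Phillips, 1987]. The stationary initial condition is studied, for testing, in [Elliott, 1999]. Computing Laplace transforms by a change of drift is classical [Liptser and Shiryaev, 2001]. The lower bounds adapt the Bayes risk identity of [Brown, 1971], as used in second-order minimax theory by [Levit, 1980; Bickel, 1981]. Our estimator is related to the weighted symmetric estimator of [Park and Fuller, 1995] (see Example 1).

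## 2. Preliminaries

Let $H$ be a real separable Hilbert space with a known orthonormal basis $\{\phi_k\}$. Finite dimension is allowed. We observe $X_0,\dots,X_T$, where
$$X_n=\rho(X_{n-1})+\varepsilon_n. \tag{1}$$
The innovations are independent, identically distributed and centred, with covariance operator $\Sigma$. Write $\sigma_k^2=\mathrm E\langle\varepsilon_0,\phi_k\rangle^2>0$.

**Assumption A1.** We have $\rho=\sum_k\rho_k\,\phi_k\otimes\phi_k$, with $|\rho_k|<1$ and $\sum_k\sigma_k^2/(1-\rho_k^2)<\infty$. The process is the stationary solution $X_n=\sum_{i\ge0}\rho^i(\varepsilon_{n-i})$.

**Assumption A2.** For a constant $K$ and all $k$, $\mathrm E\langle\varepsilon_0,\phi_k\rangle^8\le K\sigma_k^8$.

These assumptions allow $\|\rho\|=1$ and arbitrary dependence between the coordinates of $\varepsilon_0$. The lower bounds are proved in the following smaller model, in which A2 holds with $K=105$.

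**Assumption A3.** The innovations are Gaussian, and $\Sigma=\sum_k\sigma_k^2\,\phi_k\otimes\phi_k$.

A predictor is a measurable function $P_T$ of the sample. Its excess risk is
$$\mathcal R_T(P_T)=\mathrm E\|P_T-X_{T+1}\|^2-\operatorname{Tr}(\Sigma)=\mathrm E\|P_T-\rho(X_T)\|^2 .$$

**Definition 2.1.** A sequence of predictors is *uniformly efficient* over a class of processes if $\limsup_{T\to\infty}\sup\,T\mathcal R_T(P_T)/\operatorname{Tr}(\Sigma)\le1$, the supremum being taken over the class.

Fix any process satisfying A1 and A3. Let $\mathcal G$ be the class obtained from it by keeping $\Sigma$ and replacing finitely many $\rho_k$ by arbitrary numbers in $(0,1)$. Two variants will be used.

- In $\mathcal G_\lambda$, for $0\le\lambda\le1$, the recursion (1) starts from a centred Gaussian $X_0$ whose covariance is $\lambda$ times the stationary one. It is independent of the later innovations. Thus $\mathcal G_1=\mathcal G$.
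- In $\mathcal G_{\rm mean}$, one observes and predicts $\mu+X_n$, with $X$ in $\mathcal G$ and $\mu\in H$ unknown.

*Remark 2.1.* Assumption A2B of [Ruiz-Medina and Álvarez-Liébana, 2017] says that $1-\rho_k^2=O(k^{-1-\gamma})$ for some $\gamma>0$. It holds throughout $\mathcal G$ if it holds for one member, so our lower bounds apply under it. Their theorems also assume that $\sum_{i\le T}\langle\varepsilon_i,\phi_k\rangle\langle X_{i-1},\phi_k\rangle\ge0$ almost surely. This sum is centred and non-degenerate, so that condition cannot be met. No result of that paper is used below.

Components near a unit root are described by the process
$$dZ_t=-cZ_t\,dt+dW_t,\quad 0\le t\le1,\qquad Z_0\sim\mathcal N(0,\lambda/(2c)),$$
where $c>0$ and $W$ is a Brownian motion independent of $Z_0$. Two cases occur:

- the *uncentred case*, with $V=Z$ and $0\le\lambda\le1$;
- the *centred case*, with $V=Z-\bar Z$, $\bar Z=\int_0^1Z_t\,dt$ and $\lambda=1$.

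In both cases put
$$S=\int_0^1V_t^2\,dt,\qquad U=\frac{V_0^2+V_1^2}{2},\qquad \xi_i=\sqrt{2c}\,V_i,\qquad \hat c=\frac{1+V_0^2-V_1^2}{2S}.$$
Here $\hat c$ is the least squares estimator of $c$.

**Lemma 2.1.** *For each $T$, let $x_t=\rho x_{t-1}+\varepsilon_t$ be real-valued, with $x_0=\sqrt\lambda\sum_{i\ge0}\rho^i\varepsilon_{-i}$. Let the $\varepsilon_t$ be independent, with mean 0, variance 1 and eighth moment at most $K$. If $T(1-\rho)\to c\in(0,\infty)$, then*
$$T^{-1/2}\Big(x_{\lfloor Tt\rfloor},\ \sum_{1\le i\le Tt}\varepsilon_i\Big)_{0\le t\le1}\Rightarrow(Z,W),\qquad \frac1T\sum_{t=1}^T(x_t-x_{t-1})^2\to1\ \text{ in probability}.$$

This is the usual local-to-unity limit (see [Phillips, 1987; Elliott, 1999]). It follows from Lyapunov's theorem for $x_0$, the invariance principle for triangular arrays and summation by parts.

The next two lemmas are proved in Sections 7 and 8.

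**Lemma 2.2.** *In the uncentred case with $\lambda=1$, let*
$$c^*=e^{-2U}\Big(1+\frac1{2S}\Big).$$
*Then, for every $c>0$,*
$$\mathrm E\{Z_1^2(c^*-c)^2\}\le1-\frac1{25(c+2)^2}. \tag{2}$$

For random variables indexed by $c$, the symbol $O(\cdot)$ refers to every $L^p$ norm, $p<\infty$, as $c\to\infty$.

**Lemma 2.3.** *In both cases, $2cS=1+O(c^{-1/2})$ and $(cS)^{-1}=O(1)$. The Gaussian vector $(\xi_0,\xi_1)$ has covariance $\operatorname{diag}(\lambda,1)+O(c^{-2})$. Moreover,*
$$\mathrm E\{V_1^2(\hat c-c)^2\}=1+\frac{3-\lambda}{2c}+O(c^{-3/2})\quad\text{in the uncentred case}, \tag{3}$$
$$\mathrm E\{(W_1-V_1(\hat c-c))^2\}=2+\frac7c+O(c^{-3/2})\quad\text{in the centred case}. \tag{4}$$
*Finally, in the uncentred case with $\lambda=1$, suppose that for constants $p_0,p_1,s$,*
$$\check c=\frac{\frac12-U+p_0Z_0^2+p_1Z_1^2}{S}+s+O(1/c). \tag{5}$$
*Then*
$$\mathrm E\{Z_1^2(\check c-c)^2\}=1+\frac{(s-1+p_0+3p_1)^2+2p_0^2+6p_1^2}{2c}+O(c^{-3/2}). \tag{6}$$

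**Lemma 2.4.** *Let $y_t=\vartheta^\top w_{t-1}+\varepsilon_t$ for $1\le t\le T$, with $T\ge3$ and standard Gaussian innovations, where $w_t=y_t$ or $w_t=(1,y_t)^\top$. Let $f(\vartheta,y_0)$ be the joint density of $\vartheta$ and $y_0$, or the prior density if $y_0=0$. Assume that $f$ is a Schwartz function of $\vartheta$. Write $J=\sum_{t=0}^{T-1}w_tw_t^\top$, and let $\hat\vartheta$ be the least squares estimator. If the last term below is finite, every predictor $P$ satisfies*
$$\mathrm E(P-\vartheta^\top w_T)^2\ge\mathrm E\big((\hat\vartheta-\vartheta)^\top w_T\big)^2-\mathrm E\big(w_T^\top J^{-1}\nabla_\vartheta\log f\big)^2. \tag{7}$$

*Proof.* The posterior density is proportional to $f\exp\{-\frac12(\vartheta-\hat\vartheta)^\top J(\vartheta-\hat\vartheta)\}$. Integration by parts gives
$$\mathrm E\{\vartheta\mid y\}-\hat\vartheta=J^{-1}\mathrm E\{\nabla\log f\mid y\}.$$
The posterior loss of $P$ is at least the posterior variance of $\vartheta^\top w_T$. This variance is the posterior loss of $\hat\vartheta^\top w_T$ minus $(w_T^\top J^{-1}\mathrm E\{\nabla\log f\mid y\})^2$. Apply Jensen's inequality and take expectations. ∎

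## 3. Diagonal componentwise estimation

Every predictor in this section has the form $\sum_k\check\rho_k\langle X_T,\phi_k\rangle\phi_k$, where $\check\rho_k$ is computed from $x_t=\langle X_t,\phi_k\rangle$, $0\le t\le T$. Its risk is the sum of the componentwise risks, possibly infinite. We drop the index $k$.

The classical estimator is
$$\hat\rho=\frac{1}{\beta}\sum_{t=1}^Tx_{t-1}x_t,\qquad \beta=\sum_{t=1}^Tx_{t-1}^2. \tag{8}$$
The Bayes estimator of [Ruiz-Medina and Álvarez-Liébana, 2017] has hyperparameters with $a+b\ge2$, and can be written as
$$1-\tilde\rho=\tfrac12\Big[(1-\hat\rho)+\sqrt{(1-\hat\rho)^2+4(a+b-2)\sigma^2/\beta}\,\Big]. \tag{9}$$
We also consider, for $a,b>0$, the posterior mean under the exact stationary Gaussian likelihood with known $\sigma^2$:
$$\bar\rho=\mathrm E\{\rho\mid x_0,\dots,x_T\},\qquad \rho\sim\mathrm{Beta}(a,b). \tag{10}$$
In (9) and (10), the hyperparameters may depend on $k$ but not on $T$.

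To define the new estimator, put
$$Q=\frac12\sum_{t=1}^T(x_{t-1}^2+x_t^2),\qquad r=\frac1Q\sum_{t=1}^Tx_{t-1}x_t,\qquad u=\frac{x_0^2+x_T^2}{(1-r^2)Q}. \tag{11}$$
Here $r\in[-1,1]$ is Burg's estimator, and $u$ measures the size of the two end points. Set
$$\rho^*=\operatorname{sgn}(r)\Big[1-e^{-u}\Big(1-|r|+\frac1T\Big)\Big]. \tag{12}$$
The conventions are $u=\infty$ if $|r|=1$, and $\rho^*=0$ if $Q=0$ or $r=0$. Since $|\rho^*|\le1$, the series
$$P_T^*=\sum_k\rho_k^*\,\langle X_T,\phi_k\rangle\,\phi_k \tag{13}$$
converges in $H$. It does not depend on $\Sigma$ or $K$.

## 4. Uniform asymptotic efficiency

**Theorem 4.1.** *For every $K$, the predictor $P_T^*$ is uniformly efficient over the class of all processes satisfying Assumptions A1–A2. For each such process, $T\mathcal R_T(P_T^*)\to\operatorname{Tr}(\Sigma)$.*

*Proof.* The estimator is scale invariant. Consider one component with $\sigma=1$, and put $\mathcal E=\sqrt T\,x_T(\rho^*-\rho)$. We show that $\limsup\mathrm E\mathcal E^2\le1$ along every sequence of coefficients and innovation laws, and that the limit is 1 when $\rho$ is fixed. Summing with weights $\sigma_k^2$ then gives the first assertion, and dominated convergence gives the second.

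The argument needs independent innovations, but not identically distributed ones. Replacing $x_t$ by $(-1)^tx_t$ changes the signs of $\rho$ and $\rho^*$, so we may assume $0\le\rho<1$. Write
$$c_T=T(1-\rho),\qquad v=\min\Big\{T,\frac1{1-\rho}\Big\},\qquad C=\frac1{1-\rho^2},\qquad M_n=\sum_{t=1}^nx_{t-1}\varepsilon_t .$$
The symbol $\lesssim$ hides constants depending only on $K$. By the Marcinkiewicz–Zygmund inequality, $\|\zeta\|_8\lesssim\|\zeta\|_2$ for every linear combination $\zeta$ of innovations.

*Step 1: the denominator.* Let $\ell$ be an integer with $1\le\ell\le v$, and let $B=\sum_{i=1}^\ell x_{n+i}^2$. Since $\rho^i\ge1/e$ for $0\le i\le v-1$, the conditional mean of $B$ given the past up to time $n$ is at least $\ell^2/(2e^2)$. Its conditional $L^2$ norm is at most a constant times this mean. By the Paley–Zygmund inequality, $B\gtrsim\ell^2$ with conditional probability bounded away from zero.

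Apply this to $\lfloor T/\ell\rfloor$ consecutive blocks, and compare with a binomial variable. For some $a_0=a_0(K)>0$,
$$\mathrm P(Q\le a_0T\ell)\le e^{-a_0T/\ell},\qquad 1\le\ell\le v. \tag{14}$$

Let $\Omega=\{Q>a_0T\}$. Outside $\Omega$ we have $\mathcal E^2\le8TQ\le8a_0T^2$, and $\mathrm P(\Omega^c)\le e^{-a_0T}$. Hence $\mathrm E\{\mathcal E^2\mathbf 1_{\Omega^c}\}\to0$ uniformly.

For $y\ge2/a_0$, the event $\Omega\cap\{Tv/Q\ge y\}$ is empty unless $v>a_0y$. In that case, (14) with $\ell=\lceil v/(a_0y)\rceil$ bounds its probability by $e^{-a_0^2y/2}$. Thus $\mathbf 1_\Omega Tv/Q$ is uniformly bounded in every $L^p$.

*Step 2: uniform integrability.* From (12),
$$|\rho^*-r|\le(1-|r|)(1-e^{-u})+e^{-u}/T. \tag{15}$$

Suppose first that $c_T\ge1$. Then $C\le v\le2C$ and $\|x_t\|_8\lesssim\sqrt v$. Burkholder's inequality gives $\|M_T\|_4\lesssim\sqrt{Tv}$. Also,
$$r-\rho=\frac{M_T+\frac\rho2(x_0^2-x_T^2)}Q,\qquad |\rho^*-r|\le\frac{x_0^2+x_T^2}Q+\frac1T .$$
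Step 1 and Hölder's inequality yield
$$\big\|\mathbf 1_\Omega\sqrt T\,x_TM_T/Q\big\|_{5/2}\lesssim1,\qquad \big\|\mathbf 1_\Omega\big(\mathcal E-\sqrt T\,x_TM_T/Q\big)\big\|_{5/2}\lesssim c_T^{-1/2}. \tag{16}$$

Suppose next that $c_T\le1$, so that $v=T$. Put
$$\Delta=\sum_{t=1}^T(x_t-x_{t-1})^2=2(1-r)Q,\qquad \Lambda^2=\frac1T\sum_{t=0}^T(x_t-x_T)^2 .$$
Since $\mathrm E(x_t-x_n)^2\le2|t-n|$, we have $\|\Delta\|_4\lesssim T$ and $\|\Lambda\|_8\lesssim\sqrt T$. Furthermore, $u\ge x_T^2/\Delta$ and $\big||x_T|-\sqrt{Q/T}\big|\le\Lambda$. By (15), $|\rho^*-\rho|\le\Delta/Q+e^{-u}/T+1-\rho$. Therefore
$$|\mathcal E|\le\frac\Delta{\sqrt Q}+\frac{\sqrt T\,\Lambda\Delta}Q+\sqrt{\frac\Delta T}\,\sqrt u\,e^{-u}+\sqrt T(1-\rho)|x_T|. \tag{17}$$
The last term has $L^8$ norm $\lesssim\sqrt{c_T}$. Again $\|\mathbf 1_\Omega\mathcal E\|_{5/2}\lesssim1$. Hence $\mathcal E^2$ is uniformly integrable along every sequence.

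*Step 3: the limits.* Pass to a subsequence on which $c_T\to c\in[0,\infty]$.

If $c=0$, then $x_T/\sqrt C$ is asymptotically standard normal and $C/T\to\infty$. So $Q/T^2$ and $u$ tend to infinity in probability. By (17) and Step 2, $\mathrm E\mathcal E^2\to0$.

If $0<c<\infty$, Lemma 2.1 gives the joint convergence of $T(1-r)$ to $1/(2S)$ and of $u$ to $2U$. Thus $\mathcal E\Rightarrow-Z_1(c^*-c)$. By Step 2 and Lemma 2.2, $\lim\mathrm E\mathcal E^2<1$.

If $c=\infty$, the identity
$$(1-\rho^2)\sum_{t=1}^Tx_{t-1}^2=\sum_{t=1}^T\varepsilon_t^2+2\rho M_T+x_0^2-x_T^2$$
shows that $Q/(TC)\to1$ in probability. Take $\ell=\lceil\sqrt{Tv}\,\rceil$, so that $\ell/T\to0$ and $\rho^\ell\to0$. By (16), $\mathcal E-\mathcal E'\to0$ in probability, where
$$\mathcal E'=\frac{(x_T-\rho^\ell x_{T-\ell})\,M_{T-\ell}}{C\sqrt T}.$$
The two factors in the numerator are independent. So $\mathcal E'$ is bounded in $L^4$, and $\mathrm E\mathcal E'^2=(1-\rho^{2\ell})(1-\ell/T)\to1$. Hence $\mathrm E\mathcal E^2\to1$. This case includes every fixed $\rho$. ∎

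**Theorem 4.2.** *The following bounds hold in the Gaussian classes of Section 2. The infima are over all predictors, which may use $\Sigma$ and $\lambda$.*

*(i)* $\displaystyle\lim_{T\to\infty}T\inf_{P_T}\sup_{\mathcal G}\mathcal R_T(P_T)=\operatorname{Tr}(\Sigma).$

*(ii) For $0\le\lambda<1$ there is $\kappa_\lambda>1$, depending only on $\lambda$, such that*
$$\liminf_{T\to\infty}T\inf_{P_T}\sup_{\mathcal G_\lambda}\mathcal R_T(P_T)\ge\kappa_\lambda\operatorname{Tr}(\Sigma).$$

*(iii) There is an absolute constant $\kappa_{\rm mean}>2$ such that*
$$\liminf_{T\to\infty}T\inf_{P_T}\sup_{\mathcal G_{\rm mean}}\mathcal R_T(P_T)\ge\kappa_{\rm mean}\operatorname{Tr}(\Sigma).$$

*Proof.* The upper bound in (i) is Theorem 4.1. For the lower bounds, put independent priors on the first $N$ components and keep the others fixed. The components are independent, so their Bayes risks add. Letting $N\to\infty$ at the end, it suffices to treat one component with $\sigma=1$.

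Let $\rho=1-c/T$, and give $c$ a density $g$ that is the square of a smooth function with compact support in $(0,\infty)$. Write $\psi=g'/g$, so that $\int\psi^2g<\infty$.

*Step 1: the terms of (7).* Let $\Gamma_T=\sqrt T\,w_T^\top J^{-1}\nabla\log f$. When the mean is known,
$$\Gamma_T=\frac{\sqrt T\,x_T}{\sum_{t<T}x_t^2}\Big[-T\psi+\mathbf 1_{\lambda>0}\Big(\frac{\rho x_0^2}\lambda-\frac\rho{1-\rho^2}\Big)\Big].$$

When it is unknown, take $y_t=\mu+x_t$ and $\vartheta=(\alpha,\rho)$, with $\alpha=(1-\rho)\mu$. Let $\mu\sim\mathcal N(0,\tau^2)$ be independent of $c$, with density $n_\tau$. Then
$$f\propto g(c)\,\frac{n_\tau(\mu)}{1-\rho}\,\sqrt{1-\rho^2}\;e^{-(1-\rho^2)(y_0-\mu)^2/2}.$$
With bars denoting averages over $0\le t<T$,
$$w_T^\top J^{-1}\nabla=\frac1T\partial_\alpha+\frac{x_T-\bar x}{\sum_{t<T}(x_t-\bar x)^2}\,(\partial_\rho-\bar y\,\partial_\alpha).$$
Therefore
$$\Gamma_T=\frac{(1+\rho)x_0}{\sqrt T}+\frac{\sqrt T(x_T-\bar x)}{\sum_{t<T}(x_t-\bar x)^2}\Big[-T\psi+\frac1{1-\rho^2}+\rho x_0^2-(1+\rho)x_0\bar x\Big]+\frac\mu{\tau^2}\Gamma_T',$$
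where $\Gamma'_T$ depends only on $c$ and $(x_t)$. For large $T$ it is square integrable, by Step 2. The least squares error does not depend on $\mu$. We may thus let $\tau\to\infty$ at fixed $T$ and drop the last term.

*Step 2: the limit in $T$.* Given $c$ and $x_0$, the vector $(x_1,\dots,x_{T-1})$ is a constant plus $(I-\rho\mathsf L)^{-1}$ applied to a standard Gaussian vector. Here $\mathsf L$ is the shift matrix. The $i$th smallest singular value of $I-\mathsf L$ is $2\sin\frac{(2i-1)\pi}{4T-2}\le\pi i/T$. That of $I-\rho\mathsf L$ is therefore at most $(\pi i+c)/T$.

Centring is a rank-one change. So, for each $n\le T-2$, both denominators above are at least $T^2(\pi(n+1)+c)^{-2}$ times a noncentral $\chi^2_n$ variable. After division by $T^2$, their negative moments of any given order are bounded for large $T$, uniformly on the support of $g$. In particular, given $c$, the $L^4$ norm of $\Gamma_T$ is at most a constant times $1+|\psi(c)|$.

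By Lemma 2.1, $\Gamma_T\Rightarrow\Gamma$ given $c$, where, in the two cases,
$$\Gamma=-\frac{V_1}S\Big[\psi+\mathbf 1_{\lambda>0}\frac{1-\xi_0^2/\lambda}{2c}\Big],\qquad \Gamma=2Z_0-\frac{V_1}S\Big[\psi-\frac1{2c}-Z_0^2+2Z_0\bar Z\Big].$$
The least squares prediction error, multiplied by $\sqrt T$, converges to $-V_1(\hat c-c)$ and to $W_1-V_1(\hat c-c)$, respectively. Let $R_{\rm LS}(c)$ be the second moment of this limit. Apply Fatou's lemma to the first term of (7) and dominated convergence to the second. The lower limit of $T$ times the Bayes risk is at least
$$\mathcal B(g)=\int\big(R_{\rm LS}(c)-\mathrm E_c\Gamma^2\big)\,g(c)\,dc. \tag{18}$$

*Step 3: the choice of prior.* By Lemma 2.3, $V_1/S=\sqrt{2c}\,\xi_1+O(1)$. Also $\bar Z=O(1/c)$. Up to an error whose $L^2$ norm is at most a constant times $|\psi|+1/c$, the variable $\Gamma$ equals
$$-\sqrt{2c}\,\xi_1\Big[\psi+\mathbf 1_{\lambda>0}\frac{1-\xi_0^2/\lambda}{2c}\Big]\qquad\text{or}\qquad \sqrt{\frac2c}\,\xi_0-\sqrt{2c}\,\xi_1\Big[\psi-\frac{1+\xi_0^2}{2c}\Big].$$
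Hence, up to an error of order $\sqrt c\,(\psi^2+c^{-2})$,
$$\mathrm E_c\Gamma^2=2c\psi^2+\frac{\mathbf 1_{\lambda>0}}c\qquad\text{or}\qquad \mathrm E_c\Gamma^2=2c\psi^2-4\psi+\frac5c .$$

Now use $g_L(c)=L^{-1}g(c/L)$ as the prior, and let $L\to\infty$. Since $\int g_L'=0$, equations (3) and (4) give
$$\mathcal B(g_L)\ge d+\frac1L\Big[\omega\int\frac{g}{c}\,dc-2\int\frac{c\,g'^2}{g}\,dc\Big]+O(L^{-3/2}). \tag{19}$$
Here $(d,\omega)=(1,(1-\lambda)/2)$ for a known mean, and $(d,\omega)=(2,2)$ for an unknown mean. For $\lambda=1$, the limit $L\to\infty$ proves (i).

In the other cases $\omega>0$. Take $g(c)=\varphi(\log c)^2$, with $\varphi$ smooth and compactly supported. The bracket in (19) becomes
$$\omega\int\varphi^2-8\int\varphi'^2 .$$
It is positive once $\varphi$ is dilated enough, and normalizing $g$ does not change its sign. Then $\mathcal B(g_L)>d$ for a fixed large $L$. This proves (ii) and (iii). ∎

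**Theorem 4.3.** *For each of the componentwise predictors (8), (9) and (10), there are constants $\kappa^{(k)}\in[1,\infty]$ such that*
$$\liminf_{T\to\infty}T\sup_{\mathcal G}\mathcal R_T\ge\sum_k\kappa^{(k)}\sigma_k^2,$$
*and the following hold.*

*(i) For the classical predictor (8), $\kappa^{(k)}$ is an absolute constant greater than 1.*

*(ii) For (9), $\kappa^{(k)}>1$ and $\kappa^{(k)}\ge a_k+b_k-\frac32$.*

*(iii) For (10), $\kappa^{(k)}>1$ whenever $b_k\ne1$.*

*In particular, (8) and (9) are not uniformly efficient over $\mathcal G$. Nor is (10), if some $b_k$ differs from 1.*

*Proof.* Consider one component with $\sigma=1$ and $\rho=1-c/T$. In each case we show that $T(1-\check\rho)$ converges in law, jointly with $x_T/\sqrt T$, to a variable $\check c$ of the form (5). Define
$$\kappa^{(k)}=\sup_{c>0}\mathrm E\{Z_1^2(\check c-c)^2\}.$$
Fatou's lemma, applied to any finite number of components, gives the stated inequality. By (6), $\kappa^{(k)}\ge1$, with strict inequality if the coefficient of $1/c$ in (6) is positive.

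(i) The limit is $\hat c$. Here $(p_0,p_1,s)=(1,0,0)$, and the coefficient is 1.

(ii) Put $m=a+b-2$ and $n=1+Z_0^2-Z_1^2$. The limit is
$$\tilde c=\tfrac12\Big(\hat c+\sqrt{\hat c^2+4m/S}\Big)=\frac{n+\sqrt{n^2+16mS}}{4S}.$$
On $\{U\le1/4\}$, the difference $|\tilde c-\hat c-2m|$ is at most a constant times $U+S=O(1/c)$. The complementary event has probability at most $2e^{-c/4}$, while all moments of $\tilde c$ and $\hat c$ grow polynomially in $c$. So (5) holds with $(1,0,2m)$, and the coefficient is $1+2m^2$.

As $c\to0$, we have $S/Z_1^2\to1$ and $cZ_1\to0$ in probability. Also $|Z_1|(\hat c-c)=-|Z_1|\int_0^1 Z\,dW/S$ converges in law to a standard normal variable $\mathcal N$. Thus $|Z_1|(\tilde c-c)\Rightarrow\frac12(\mathcal N+\sqrt{\mathcal N^2+4m})$, whose second moment is $m+\frac12$. Fatou's lemma gives the second bound.

(iii) With $\Delta=\sum_t(x_t-x_{t-1})^2$, the exact likelihood is proportional to
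$$\sqrt{1-\rho^2}\,\exp\Big\{-\tfrac12\Big[\rho\Delta+(1-\rho)(x_0^2+x_T^2)+(1-\rho)^2\sum_{0<i<T}x_i^2\Big]\Big\}.$$
The posterior density of $t=T(1-\rho)\in(0,T)$ is therefore proportional to
$$t^{b-1/2}(1-t/T)^{a-1}(2-t/T)^{1/2}e^{tB_T-t^2S_T/2},$$
where $(B_T,S_T)\Rightarrow(B,S)$ and $B=\frac12-U$. The range $t>T/2$ is exponentially negligible, and dominated convergence applies on the rest. So the posterior mean of $t$ converges to $\bar c=S^{-1/2}\Phi(B/\sqrt S)$, where
$$\Phi(z)=\frac{\int_0^\infty t^{b+1/2}e^{zt-t^2/2}\,dt}{\int_0^\infty t^{b-1/2}e^{zt-t^2/2}\,dt}.$$
The function $\Phi$ is positive and increasing. Laplace's method gives $\Phi(z)=z+(b-\frac12)/z+O(z^{-3})$ as $z\to\infty$. Splitting at $U=1/4$ as in (ii), we obtain $\bar c=B/S+2b-1+O(1/c)$. The coefficient in (6) is $2(b-1)^2$. ∎

## 5. Examples

The examples are analytical; no simulation is involved.

### 5.1. Example 1

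Formula (6) compares familiar estimators when $\rho=1-c/T$ and $c$ is large. The limits not derived above follow directly from Lemma 2.1.

| Estimator | $(p_0,p_1,s)$ | Coefficient of $1/c$ |
|---|---|---|
| Yule–Walker | $(1,1,0)$ | $17/2$ |
| Burg | $(\frac12,\frac12,0)$ | $3/2$ |
| Least squares (8) | $(1,0,0)$ | $1$ |
| Bayes estimator (9) | $(1,0,2a+2b-4)$ | $1+2(a+b-2)^2$ |
| Posterior mean (10) | $(0,0,2b-1)$ | $2(b-1)^2$ |
| Weighted symmetric [Park and Fuller, 1995] | $(0,0,1)$ | $0$ |
| Estimator (12) | $(0,0,1)$ | $0$ |

The coefficient is never negative, and it vanishes at a single point. Within the family (5), its vanishing is necessary for uniform efficiency. Sufficiency requires a bound for every $c$, such as (2).

### 5.2. Example 2

Take $\sigma_k^2=k^{-4}$, and generate $\mathcal G$ from $1-\rho_k^2=1/(2k^2)$. Use the hyperparameters $a_k=2^k$ and $b_k=1.01$ chosen in [Ruiz-Medina and Álvarez-Liébana, 2017]. By Theorem 4.3(ii), $T\sup_{\mathcal G}\mathcal R_T\to\infty$ for the predictor (9). For $P_T^*$ the same quantity tends to $\pi^4/90$, which is the minimax value.

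### 5.3. Example 3

In continuous time the result is exact. Observe the stationary solution of $dZ_t=-\theta Z_t\,dt+dW_t$ on $[0,T]$, and estimate the current drift $-\theta Z_T$. For every $T>0$,
$$\inf_P\ \sup_{\theta>0}\mathrm E(P+\theta Z_T)^2=\frac1T .$$
The infimum is attained by $P=-\theta^*Z_T$, where
$$\theta^*=e^{-(Z_0^2+Z_T^2)/T}\Big(\frac1T+\frac T{2\int_0^TZ_t^2\,dt}\Big).$$

Indeed, Brownian scaling reduces the claim to $T=1$, and the upper bound is then Lemma 2.2. Given $Z_0$, the likelihood is proportional to $e^{-S(c-\hat c)^2/2}$, so the proof of Lemma 2.4 applies unchanged. It bounds the Bayes risk below by (18), and (19) completes the argument.

## 6. Final comments

For zero-mean stationary diagonal processes, the fixed-parameter constant $\operatorname{Tr}(\Sigma)$ is also the Gaussian minimax constant. Attaining it requires the information that the initial value carries through its variance $\sigma_k^2/(1-\rho_k^2)$. Least squares, which conditions on the initial value, leaves this information unused. Equation (19) shows that it is only just sufficient, because the obstruction $(1-\lambda)/2$ vanishes exactly at the stationary start.

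Several questions are not settled here. We do not decide whether the posterior mean with $b=1$, the weighted symmetric estimator or the exact maximum likelihood estimator is uniformly efficient. We prove strict inequalities in Theorem 4.2(ii)–(iii), but do not find the values of those minimax constants. Initial variances above the stationary one and unknown eigenvectors are not treated.

## 7. Supplementary Material: proof of Lemma 2.2

**An exact formula.** Take as reference measure Brownian motion started from Lebesgue measure. By Girsanov's theorem and Itô's formula, the stationary process has density
$$L_c=\sqrt{c/\pi}\,\exp\{c/2-cU-c^2S/2\}. \tag{20}$$
Under the parameter $\gamma$, the variable $U$ is a sum of two independent $\chi_1^2$ variables with weights $(1\pm e^{-\gamma})/(4\gamma)$. Let $\gamma=c+x$, with $x\ge0$, and let $\nu\ge0$. Changing the parameter from $c$ to $\gamma$ in (20) gives
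$$\mathrm E_c\,e^{-\nu U-(\gamma^2-c^2)S/2}=\sqrt{\frac c\gamma}\,e^{-x/2}\,\mathrm E_\gamma e^{(x-\nu)U}=\frac{2\sqrt{c\gamma}\,e^{-x/2}}{\sqrt{(\gamma+c+\nu)^2-e^{-2\gamma}(x-\nu)^2}}.$$
Differentiating in $\nu$, we get $F_\nu(\gamma):=\mathrm E_c\{Ue^{-\nu U-(\gamma^2-c^2)S/2}\}=F_\nu^0(\gamma)\,\Theta_\nu(\gamma)$, where
$$F_\nu^0=\frac{2\sqrt{c\gamma}\,e^{-x/2}}{(\gamma+c+\nu)^2},\qquad \Theta_\nu=\frac{1+wq}{(1-wq^2)^{3/2}},\qquad w=e^{-2\gamma},\qquad q=\frac{x-\nu}{\gamma+c+\nu}.$$

By time reversal, the risk in (2) equals $R=\mathrm E\{U(c^*-c)^2\}$. Expand the square. Use $\mathrm EU=1/(2c)$ and $S^{-i}=\int_0^\infty t^{i-1}e^{-tS}dt$ for $i=1,2$, with $t=(\gamma^2-c^2)/2$. This gives
$$R=\frac c2+F_4(c)-2cF_2(c)+\int_c^\infty\Big(1+\frac{\gamma^2-c^2}8\Big)\gamma F_4\,d\gamma-c\int_c^\infty\gamma F_2\,d\gamma. \tag{21}$$
Let $R^0$ be this expression with $F_\nu^0$ in place of $F_\nu$. We bound $R^0$ and $R-R^0$ separately.

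**The main term.** Put
$$G(y)=\frac{(1+y)^{3/2}}{(1+y/2)^2},\qquad z=\frac2{c+2}\in(0,1),\qquad m=\frac c2+2=\frac{1+z}z .$$
Then $\gamma F_\nu^0=\frac12\sqrt{c/(c+\nu)}\,e^{-x/2}\,G\big(\frac{x-\nu}{c+\nu}\big)$. Let $\zeta$ be a standard exponential variable, and let $\varpi=1+\zeta^2/2+(m-2)\zeta$. Substituting $x=2\zeta$ gives $R^0=I_0+I_4-I_2$, where
$$I_0=\frac1z-1+\frac{z(1-z)}4-\Big(\frac{1-z}{1-z/2}\Big)^2,$$
$$I_4=\frac{\sqrt{1-z^2}}{zm}\,\mathrm E\Big\{\varpi\,G\Big(\frac{\zeta-2}m\Big)\Big\},\qquad I_2=\frac{2(1-z)^{3/2}}z\,\mathrm E\,G\big((\zeta-1)z\big).$$

Let $G_3(y)=1+\frac12y-\frac38y^2+\frac3{16}y^3$. We claim that
$$-\tfrac2{27}y^4\le G(y)-G_3(y)\le\tfrac1{16}y^4\mathbf 1_{y<0},\qquad y\ge-1. \tag{22}$$
Taylor's formula gives $(1+y)^{3/2}=1+\frac32y+\frac38y^2-\frac1{16}y^3+\tau y^4$, with
$$\tau=\frac3{32}\int_0^1(1-t)^3(1+ty)^{-5/2}\,dt,\qquad \frac3{128}\Big(1-\frac y2\Big)\le\tau\le\frac1{16}.$$
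The lower bound follows from convexity, and the upper bound is the value at $y=-1$. With $v=(1+y/2)^{-1}\in(0,2]$, multiplication shows that
$$G-G_3=y^4\big(\tau v^2-\tfrac3{32}v\big).$$
The last factor is at most $v(2v-3)/32$. It is at least $\frac3{128}(2v^2-5v)\ge-\frac{75}{1024}>-\frac2{27}$. This proves (22).

*The term $I_0$.* Since $\big(\frac{1-z}{1-z/2}\big)^2=1+\sum_{i\ge1}(i-3)(z/2)^i$,
$$I_0\le\frac1z-2+\frac54z-\frac{z^4+z^5}{16}. \tag{23}$$

*The term $I_2$.* The central moments of $\zeta$ of orders 2, 3 and 4 are 1, 2 and 9. By (22),
$$\mathrm E\,G((\zeta-1)z)\ge1-\tfrac38z^2+\tfrac38z^3-\tfrac23z^4>0.$$
Also $(1-z)^{3/2}\ge1-\frac32z+\frac38z^2+\frac1{16}z^3$. Multiplying the two bounds gives
$$I_2\ge\frac2z-3+2z^2-\frac{263}{96}z^3+\frac{143}{64}z^4-\frac{29}{64}z^5-\frac1{12}z^6. \tag{24}$$

*The term $I_4$.* For $i=0,1,2,3$, the moments $\mathrm E\{\varpi(\zeta-2)^i\}$ are $m$, $0$, $2m+2$ and $4m+6$. Since $m\ge2$,
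$$\mathrm E\{\varpi(2-\zeta)^4\mathbf 1_{\zeta<2}\}\le\int_0^2(1+(m-2)t)(2-t)^4\,dt=\frac{32}{15}(m+1)\le\frac{16}5m .$$
By (22) and $\frac98+\frac15<\frac43$,
$$I_4\le\frac{\sqrt{1-z^2}}z\Big(1-\frac3{4m^2}+\frac4{3m^4}\Big).$$
The factor in parentheses is at least $7/8$, and $\sqrt{1-z^2}\le1-z^2/2-z^4/8$. Hence
$$I_4\le\frac1z-\frac z2-\frac{3z}4\cdot\frac{1-z^2/2}{(1+z)^2}+\frac{4z^3}{3(1+z)^4}-\frac7{64}z^3 .$$
Now $z/(1+z)^4\le27/256$, and
$$\frac{1-z^2/2}{(1+z)^2}-(1-2z+2z^2-z^3)=\frac{z^2(\frac12-z+z^3)}{(1+z)^2}\ge0 .$$
It follows that
$$I_4\le\frac1z-\frac54z+\frac{105}{64}z^2-\frac{103}{64}z^3+\frac34z^4. \tag{25}$$

Combining (23)–(25), and using $z^6\le z^5$,
$$R^0-1\le\frac{z^2}{192}\big(-69+217z-297z^2+91z^3\big).$$
Add the nonnegative quantity $91(1-z)(z-\frac12)^2$ to the cubic. The result is $-46.25+103.25z-115z^2$, whose maximum is less than $-23$. Therefore
$$R^0\le1-\frac{23}{48(c+2)^2}. \tag{26}$$

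**The correction.** First, $\Theta_4\le1+e^{-\gamma}/(4\gamma)$. Indeed, if $q\le0$ then $1+wq\le1-wq^2$, so
$$\Theta_4\le(1-w)^{-1/2}\le1+\frac{e^{-\gamma}}{4\sinh\gamma}.$$
If $q>0$ then $\gamma>4$, so $\Theta_4\le1+3w$ and $12\gamma\le e^\gamma$.

Also $F_4^0\le e^{-x/2}/16$, because $2\sqrt{c\gamma}\le\gamma+c$. The two terms of (21) containing $F_4$ thus contribute to $R-R^0$ at most
$$\frac{e^{-c}}{8(c+2)^2}+\frac{e^{-c}}{64}\int_0^\infty\Big(1+\frac{x^2}8+\frac{cx}4\Big)e^{-3x/2}dx\le\frac{e^{-c}}{8(c+2)^2}+\frac{(c+7)e^{-c}}{576}.$$

Next, $\Theta_2\ge1+wq$. So $1-\Theta_2\le0$ for $x\ge2$, and $1-\Theta_2\le e^{-2\gamma-x/2}/(c+1)$ for $x<2$. We have $G\le1$ on $[-1,0]$, $c/(c+1)^3\le4/27$, and $\sqrt{c/(c+2)}\le(c+1)/3$. The two terms containing $F_2$ thus contribute at most
$$\frac{c^2e^{-2c}}{(c+1)^3}+\frac{ce^{-2c}}6\int_0^\infty e^{-3x}dx\le\frac{11}{54}\,ce^{-2c}.$$

Finally, $(c+2)^2\le4e^c$ and $(c+2)^2(c+7)\le30e^c$. Hence
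$$(c+2)^2(R-R^0)\le\Big(\frac18+\frac{22}{27}c\Big)e^{-c}+\frac{30}{576}\le\frac56\Big(c+\frac15\Big)e^{-c}+\frac{30}{576}\le\frac56e^{-4/5}+\frac{30}{576}<0.43 .$$
Since $23/48-0.43>1/25$, this and (26) prove (2). ∎

## 8. Supplementary Material 2: proof of Lemma 2.3

Put $A=(V_0+V_1)/2$, $D=(V_1-V_0)/2$ and $\Xi=\xi_0^2+\xi_1^2=4c(A^2+D^2)$. Let $j=1$ in the uncentred case and $j=3$ in the centred case.

**The conditional law of $S$.** Under the stationary law with parameter $\gamma$, the process $V$ has a density of the form $\ell_\gamma(A,D)\,e^{-\gamma^2S/2}$. In the uncentred case, (20) gives
$$\ell_\gamma=\sqrt{\gamma/\pi}\,\exp\{\gamma/2-\gamma(A^2+D^2)\}.$$
In the centred case, the exponent in (20) is $\gamma/2-\gamma D^2-\gamma(A+\bar Z)^2-\gamma^2(S+\bar Z^2)/2$. The reference measure is translation invariant, so we may integrate out $\bar Z$. This gives
$$\ell_\gamma=\sqrt{\frac2{\gamma+2}}\exp\Big\{\frac\gamma2-\gamma D^2-\frac{\gamma^2}{\gamma+2}A^2\Big\},\qquad \mathrm E_\gamma\{\bar Z\mid V\}=-\frac{2A}{\gamma+2}. \tag{27}$$

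By time reversal, $A$ and $D$ are independent centred Gaussian variables. Their variances are
$$\operatorname{Var}D=\frac{1-e^{-\gamma}}{4\gamma},\qquad \operatorname{Var}A=\frac{1+e^{-\gamma}}{4\gamma}+\mathbf 1_{j=3}\Big(\frac{e^{-\gamma}}{\gamma^2}-\frac{1-e^{-\gamma}}{\gamma^3}\Big).$$
This gives the stated covariance of $(\xi_0,\xi_1)$ for $\lambda=1$. For $\lambda<1$ it follows directly from the transition law.

Let $\Psi(\gamma)$ be the joint density of $(A,D)$ under $\gamma$, divided by $\ell_\gamma$. Then
$$\mathrm E_c\{e^{-(\gamma^2-c^2)S/2}\mid A,D\}=\Psi(\gamma)/\Psi(c),\qquad \gamma>0. \tag{28}$$
In the uncentred case, (28) holds for every $\lambda$, since the bridges do not depend on the initial law. The formulas above show that, for large $|\gamma|$ with $|\arg\gamma|\le\pi/4$,
$$\log\Psi(\gamma)=\text{const}+\frac j2\log\gamma-\gamma\Big(\frac12+A^2+D^2\Big)+O\big(|\gamma|^{-1}+A^2+D^2\big). \tag{29}$$

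Given $(A,D)$, the process $V$ is Gaussian with a fixed covariance. So, for $\gamma\ge c$, the right side of (28) is largest at $A=D=0$. There it is at most a constant times $(\gamma/c)^{3/2}e^{-(\gamma-c)/2}$. Take $\gamma^2=c^2+2ct$. For $c\ge1$, this bounds $\mathrm Ee^{-tcS}$ by a constant times $(1+2t)^{3/4}e^{-\sqrt{1+2t}/2}$. Integrating against $t^{p-1}$ proves $(cS)^{-1}=O(1)$.

Now take $\gamma=c\sqrt{1+t}$, with $t$ complex and $|t|\le1/2$. By (28) and (29),
$$\log\mathrm E\{e^{-tc^2S/2}\mid\xi_0,\xi_1\}=\frac j4\log(1+t)-\Big(\frac c2+\frac\Xi4\Big)\big(\sqrt{1+t}-1\big)+O\Big(\frac{1+\Xi}c\Big).$$
Cauchy's estimates allow differentiation at $t=0$. Put
$$\delta=\sqrt{2/c},\qquad y=\frac{1-2cS}\delta,\qquad m_1=\frac j2-\frac\Xi4 .$$
The first three conditional cumulants of $y$ are
$$\delta m_1+O(\delta^3),\qquad 1+\delta^2\Big(\frac\Xi4-j\Big)+O(\delta^4),\qquad -3\delta+O(\delta^3).$$
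For $n\ge4$, the $n$th is $O(\delta^{n-2})$. The constants in these remainders are at most linear in $\Xi$. In particular $y=O(1)$, which gives $2cS=1+O(c^{-1/2})$.

**The expansion.** Let $h$ be a fixed linear combination of $\xi_0^2$ and $\xi_1^2$, and suppose that
$$\check c=\frac{1+h/c}{2S}+s+O(1/c).$$
Put $\eta=(h+s)/2$. Since $V_1=\delta\xi_1/2$ and $(1-\delta y)^{-1}=O(1)$,
$$V_1(\check c-c)=\xi_1\Big[\frac{y+\delta h/2}{1-\delta y}+\frac{\delta s}2\Big]+O(\delta^3)=\xi_1\Big[y+\delta(y^2+\eta)+\delta^2\Big(y^3+\frac{hy}2\Big)\Big]+O(\delta^3). \tag{30}$$
The square of the last bracket is
$$y^2+2\delta(y^3+\eta y)+\delta^2\big[(y^2+\eta)^2+2y^4+hy^2\big]+O(\delta^3).$$
The third and fourth conditional moments of $y$ are $3\delta(m_1-1)+O(\delta^3)$ and $3+O(\delta^2)$. So the conditional mean of this square is $1+\delta^2\mathcal Q+O(\delta^3)$, where
$$\mathcal Q=(m_1+\eta+1)^2+2+j-\tfrac34\Xi+h .$$
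Weighting by $\xi_1^2$ turns a $\chi_1^2$ law into a $\chi_3^2$ law. Hence
$$\mathrm E\{V_1^2(\check c-c)^2\}=1+\frac2c\,\mathrm E^*\mathcal Q+O(c^{-3/2}), \tag{31}$$
where, under $\mathrm E^*$, the variables $\xi_0^2\sim\lambda\chi_1^2$ and $\xi_1^2\sim\chi_3^2$ are independent.

*Proof of (6).* Here $j=\lambda=1$ and $h=p_0\xi_0^2+p_1\xi_1^2-\Xi/2$. The variable $m_1+\eta+1$ has mean $(s-1+p_0+3p_1)/2$ and variance $[2(p_0-1)^2+6(p_1-1)^2]/4$. The rest of $\mathcal Q$ has mean $p_0+3p_1-2$. Substitution in (31) gives (6).

*Proof of (3).* For $\hat c$ we have $h=(\xi_0^2-\xi_1^2)/2$ and $s=0$. So $m_1+\eta+1=1+j/2-\xi_1^2/2$, and
$$\mathrm E^*\mathcal Q=\frac{(j-1)^2}4+j-\frac{1+\lambda}4 .$$
For $j=1$ this equals $(3-\lambda)/4$, which gives (3).

*Proof of (4).* For $j=3$ and $\lambda=1$, the last display equals $7/2$. Since $\mathrm EW_1^2=1$, only the cross term remains. We have $W_1=2D+c\bar Z$, so (27) gives
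$$\mathrm E\{W_1\mid V\}=-2V_0+\frac{4A}{c+2}=-\delta\xi_0+O(\delta^3).$$
By (30), $\mathrm E\{V_1(\hat c-c)\mid\xi_0,\xi_1\}=\delta\xi_1(5-\xi_1^2)/2+O(\delta^2)$. The correlation of $\xi_0$ and $\xi_1$ is $O(c^{-2})$. Hence $\mathrm E\{W_1V_1(\hat c-c)\}=O(\delta^3)$, and (4) follows. ∎
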